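# Eliciting the Whole Plackett-Luce Distribution: Tight Bounds for Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many adaptively chosen pairwise comparisons are needed to estimate a Plackett-Luce distribution over the rankings of $M$ items, with arbitrary positive skills, to Kullback-Leibler divergence $\epsilon$ with probability $1-\delta$. Szörényi, Busa-Fekete, Paul and Hüllermeier left this problem open. For $\epsilon\le10^{-4}$ and $\delta\le1/8$, the minimax sample complexity is
$$\Theta\!\left(\frac{M^2+M\log^2M\,\log(1/\delta)}{\epsilon}\right).$$
When $M\to\infty$ and the first term is negligible against the second, the leading constant is exactly $1/4$. An explicit instance with about $\sqrt M$ tiers of $\sqrt M$ items attains it. For the reverse divergence and for squared total variation, in the same range of $\epsilon$ and $\delta$, the tight bound has $\log M$ in place of $\log^2M$. The lower bounds allow the learner to output any distribution over rankings.

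## 1 Introduction

In the dueling bandits setting, a learner repeatedly selects two of $M$ items and observes which one wins a noisy comparison. Szörényi et al. [10] showed that a Plackett-Luce (PL) assumption makes this feedback very effective. At fixed accuracy and confidence, their QuickSort-based algorithms find a near-best item with $O(M\log M)$ comparisons and a near-best ranking with $O(M\log^2M)$. In their conclusion, they propose estimating the entire ranking distribution in Kullback-Leibler (KL) divergence.

The difficulty is that a ranking can magnify effects that comparisons barely show. Suppose that $m$ items have skill $1$ and $m$ others have a small skill $\lambda$. A comparison between the two tiers produces an upset with probability about $\lambda$. A random ranking contains such an upset with probability about $\lambda m\log m$. Moreover, the KL divergence penalizes the learner heavily for underestimating this probability, and there may be many tiers.

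We determine the cost of these effects up to constant factors, for $\epsilon\le10^{-4}$ and $\delta\le1/8$ (Theorem 1). The answer has two terms.

The term $M^2/\epsilon$ shows that the near-linear bounds of [10] cannot be extended to the whole distribution. With $O(M\log^2M)$ comparisons, the worst-case KL error is still $\Omega(M/\log^2M)$. For sufficiently small $\epsilon$, the quadratic cost arises in every neighborhood of every skill vector.

The term $M\log^2M\log(1/\delta)/\epsilon$ is the price of confidence. It takes over once $\log(1/\delta)$ exceeds $M/\log^2M$. Both factors of $\log M$ disappear if the skills are known to lie within a factor of two of each other.

Our main tool is a bound on the divergence between two PL distributions that does not depend on the range of the skills (Section 6). It leads to an algorithm (Section 7), which we match with lower bounds (Section 8).

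## 2 Related Work

Estimating a ranking distribution in KL divergence from comparisons was studied for the Mallows model in [1]. For the PL model, the bounds of [10] on finding an item or a ranking were later improved, under weaker assumptions, by Falahatgar et al. [3, 4].

A second line of work estimates PL parameters in squared error, assuming bounded log-skills [5, 8, 9]. Its rates already point to the order $M^2/\epsilon$ for bounded skills, and we claim no novelty for that case. Its constants deteriorate as the range of the skills grows.

The closest work without a range assumption is by Chierichetti et al. [2]. They learn the winner distribution of every subset to total variation $\tau$ with an optimal $O(M\log M/\tau^2)$ comparisons. Coupling the $M$ successive choices of a ranking turns this into total variation $\tau$ for the ranking distribution, at cost $O(M^3\log M/\tau^2)$ and with no KL guarantee. At fixed confidence, we obtain the optimal $\Theta(M^2/\tau^2)$. Our comparison graph, a path of cluster centers with a star around each center, is a baseline described in [2]. Their lower bounds also use widely separated pairs, as our Theorem 7(c) does. What is new here is the divergence bound along this graph, and the allocation and smoothing derived from it.

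For $n$ i.i.d. samples from a distribution on $k$ symbols, the optimal high-probability KL error has order $(k+\log k\log(1/\delta))/n$. This is due to Mourtada [7], and van der Hoeven et al. [11] independently obtained the lower bound. We borrow three ideas from this work:

- forcing the learner to hedge among many unseen events;
- smoothing by an amount that depends on $\delta$;
- separating underestimation from a Hellinger-type error.

These ideas account for one of our two logarithms. The other logarithm, and the trade-off between the two that yields the constant $1/4$, come from the structure of rankings.

## 3 Notation

The items are $[M]=\{1,\dots,M\}$ with $M\ge2$. Logarithms are natural, $\log^+=\max\{\log,0\}$, and $H_m=\sum_{u=1}^m1/u$. We write $\mathbb P_{\mathbf v}$ for the PL distribution with skills $\mathbf v\in(0,\infty)^M$, which is recalled in Section 5.

For distributions on rankings, $\mathrm{KL}(\mathbb P,\mathbb Q)=\sum_{\mathbf r}\mathbb P(\mathbf r)\log(\mathbb P(\mathbf r)/\mathbb Q(\mathbf r))$, and $\mathrm{TV}$ is the total variation distance. The KL divergence between Bernoulli distributions is $\mathrm{kl}(p,q)$. For $x\ge0$ and $x'>0$, let
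$$D(x,x')=x\log(x/x')-x+x'.$$
Constants in $O_\xi(\cdot)$ depend only on $\xi$. Those in $O$, $\Omega$ and $\Theta$ are absolute.

## 4 Preference-based Distribution Estimation

In each step, the learner selects a pair $i,j$, possibly at random and depending on the past. Item $i$ wins with probability $p_{i,j}=v_i/(v_i+v_j)$, independently of earlier outcomes. After $N$ steps, the learner stops and returns a distribution $\mathbb Q$ on rankings. We consider three losses:
$$\mathrm{KL}(\mathbb P_{\mathbf v},\mathbb Q),\qquad \mathrm{KL}(\mathbb Q,\mathbb P_{\mathbf v}),\qquad \mathrm{TV}(\mathbb P_{\mathbf v},\mathbb Q)^2 .$$
The first is the one proposed in [10], and we call the corresponding task the **KLD problem**.

A learner is *$(\epsilon,\delta)$-correct* if, for every $\mathbf v$, it stops almost surely and has loss at most $\epsilon$ with probability at least $1-\delta$. The sample complexity is the infimum of $\sup_{\mathbf v}\mathbb E_{\mathbf v}N$ over correct learners. For the three losses, we denote it by $N_{\rm KL}$, $N_{\rm rev}$ and $N_{\rm TV}$.

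**Theorem 1.** *For $M\ge2$, $0<\epsilon\le10^{-4}$ and $0<\delta\le1/8$,*
$$N_{\rm KL}=\Theta\!\left(\frac{M^2+M\log^2M\log(1/\delta)}{\epsilon}\right),\qquad N_{\rm rev},\,N_{\rm TV}=\Theta\!\left(\frac{M^2+M\log M\log(1/\delta)}{\epsilon}\right).$$
*If $M\to\infty$ and $\log(1/\delta)\log^2M/M\to\infty$, then, uniformly over $0<\epsilon\le1$,*
$$N_{\rm KL}=\left(\frac14+o(1)\right)\frac{M\log^2M\log(1/\delta)}{\epsilon}.$$

## 5 The Plackett-Luce Model

A PL ranking is drawn from top to bottom. When the set $S$ of items remains, the next item is $j\in S$ with probability $v_j/\sum_{i\in S}v_i$. Equivalently, one draws independent exponential times $T_i$ with rates $v_i$ and ranks the items by increasing time. This classical representation shows that the rankings induced on disjoint sets are independent PL rankings.

If $a$ items have skill $1$ and $b$ items have skill $\lambda$, then all of the former precede all of the latter with probability
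$$f_{a,b}(\lambda)=\prod_{u=1}^a\left(1+\frac{b\lambda}{u}\right)^{-1},\qquad e^{-\lambda bH_a}\le f_{a,b}(\lambda)\le\frac1{1+\lambda bH_a}.\tag{1}$$
The factor $bH_a$ is the magnification mentioned in the introduction.

## 6 Divergences based on Grouping

Fix $\rho\in(0,1)$ and a partition of $[M]$ into *groups* $G_1,\dots,G_K$. Group $G_k$ has size $m_k$ and a *leader* $c_k\in G_k$. Up to scale, a skill vector is determined by the ratios
$$y_i=v_i/v_{c_k}\quad(i\in G_k),\qquad \lambda_s=v_{c_{s+1}}/v_{c_s}\quad(1\le s<K).$$
We call the pair $(c_{s+1},c_s)$ *link* $s$. The vector $\mathbf v$ is *compatible* with the grouping if all $y_i\in[1/2,2]$ and all $\lambda_s\le\rho$. The $\lambda_s$ may be arbitrarily small. Define
$$w_s=\sum_{k\le s<l}(l-k)\,\rho^{\,l-k-1}H_{m_k}m_l.\tag{2}$$
Let $\nu_s$ be the expected number, under $\mathbb P_{\mathbf v}$, of items in $G_{s+1}\cup\dots\cup G_K$ that precede some item of $G_1\cup\dots\cup G_s$.

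**Proposition 2.** *Let $\mathbf v$ and $\mathbf v'$ be compatible with the grouping, with ratios $(y,\lambda)$ and $(y',\lambda')$. For any numbers $\lambda''_s\in[\lambda'_s,\rho]$,*
$$\mathrm{KL}(\mathbb P_{\mathbf v},\mathbb P_{\mathbf v'})\le3\sum_i(y_i-y'_i)^2+12\sum_sw_sD(\lambda_s,\lambda''_s)+\sum_s\nu_s\log\frac{\lambda''_s}{\lambda'_s}.$$

The proof (Appendix B) measures the skills, at each position of the ranking, relative to the leader of the strongest group that is not yet exhausted. Errors along the path of leaders are then damped geometrically. The weights $w_s$ depend only on $\rho$ and the group sizes, so a learner can compute them. The numbers $\lambda''_s$ let us move severe underestimation into the last sum, where no constant factor is lost.

## 7 The KLD Problem and its Analysis

Our algorithm, PLKL, has a parameter $\xi\in(0,1/10]$ and uses $\rho=1/(1+\xi)$ and $L=\log(8/\delta)$.

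Its first stage builds a grouping with two kinds of tests.

- A *placement test* for $i,j$ reports one of three statements: $v_i\ge(1+\xi)v_j$; $v_j\ge(1+\xi)v_i$; or "close", meaning $v_i/v_j\in I:=[1/(1+2\xi),1+2\xi]$.
- A *link test* reports either "wide", meaning $\lambda_s\le\xi$, or "narrow", meaning $\lambda_s\ge\xi/2$.

The alternatives overlap. By Hoeffding's inequality, $O_\xi(\log(M/\delta))$ comparisons therefore suffice for a test to report a true statement with probability at least $1-\delta/(2M^2)$.

The second stage samples the $M-1$ *edges* of a tree, namely the links and the pairs consisting of a non-leader and its leader. Each edge $e$ has an unknown ratio $x_e$, a known interval $I_e$ and a weight $w_e$:

| Edge | $x_e$ | $I_e$ | $w_e$ |
|---|---|---|---|
| non-leader $i$ and its leader | $y_i$ | $I$ | $1$ |
| narrow link $s$ | $\lambda_s$ | $[\xi/2,\rho]$ | as in (2) |
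| wide link $s$ | $\lambda_s$ | $[0,\xi]$ | as in (2) |

The wide links cut the sequence of groups into *blocks* of items $B_1,\dots,B_J$. For the wide link $s$ between $B_g$ and $B_{g+1}$, put
$$a_s=\sum_{h\le g}\xi^{g-h}H_{|B_h|},\qquad b_s=\sum_{h>g}\xi^{h-g-1}|B_h|,$$
$$\ell_s=\log(4M)-(1-\xi)a_s,\qquad \alpha_s=1+Le^{-\ell_s}.$$
On all other edges, set these four quantities to zero. With a sufficiently large constant $C=C(\xi)$, the number of comparisons on edge $e$ is
$$n_e=\left\lceil\frac C\epsilon\Big(M\sqrt{w_e}+M\sqrt{a_eb_e}+w_eL\Big)+\frac{a_eb_e\ell_eL}{(1-\xi)^9\,\epsilon}\right\rceil.\tag{3}$$

---

**Algorithm 1** PLKL$(\epsilon,\delta,\xi)$

1. Make item $1$ a leader.
2. For $i=2,\dots,M$, run a binary search for $i$ in the ordered list of leaders, using placement tests. If a test reports "close", end the search and add $i$ to that leader's group. Otherwise insert $i$ as a new leader at the position found.
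3. Apply a link test to every link.
4. Compare each edge $e$ afresh $n_e$ times. Let $X_e$ count the wins of the item in the numerator of $x_e$.
5. Let $\tilde x_e$ be the empirical odds $X_e/(n_e-X_e)$, clipped to $I_e$.
6. Set $\hat x_e=\min\{\tilde x_e+\alpha_e/n_e,\ \max I_e\}$.
7. Return the PL distribution with ratios $\hat x_e$.

---

### 7.1 Sample Complexity Analysis of PLKL

At a wide link, $a_sb_s$ essentially bounds the magnification, and $\ell_s$ bounds the logarithmic penalty for underestimation. Links with large $a_s$ lie just below large blocks, so there are few of them. We can therefore afford to smooth them more, which reduces $\ell_s$. Since $(1-\xi)a_s+\ell_s=\log(4M)$, the product $a_s\ell_s$ is at most about $\frac14\log^2M$. The proof of the following theorem is in Appendix C.

**Theorem 3.** *For all $\epsilon>0$, $\delta\le1/8$ and $\xi\in(0,1/10]$, PLKL is $(\epsilon,\delta)$-correct for the KLD problem. On every run,*
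$$N\le\frac{M\log^2M\log(1/\delta)}{4(1-\xi)^{11}\epsilon}+O_\xi\!\left(\frac{M^2+M\log M\log(1/\delta)}\epsilon+M\log M\log\frac M\delta\right).$$
*If line 6 and the last summand of (3) are omitted, the output with ratios $\tilde x_e$ is $(\epsilon,\delta)$-correct for the other two losses, and the first term of the bound disappears.*

In the second variant, some estimated link ratios may be zero. The output is then the limiting distribution, which ranks the segments between these links independently and concatenates the results.

**Remark 4.** If all skills are known to lie within a factor of two, one can skip lines 1–3 and use a single group with $I=[1/2,2]$. The same proof then gives $O((M^2+M\log(1/\delta))/\epsilon)$ for $\epsilon\le1$.

## 8 Lower Bounds

### 8.1 The Price of Confidence

The hard instance is a ladder of about $\sqrt M$ tiers. Each tier has about $\sqrt M$ equally skilled items and is far stronger than the next. On this instance, a correct output can assign only $O(\epsilon)$ probability to upsets between tiers. Most boundaries between tiers thus receive roughly $\epsilon/\sqrt M$ at most.

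At each such boundary, the learner must exclude a true upset probability of about $\epsilon/\log\sqrt M$. By (1), the corresponding upset probability in a comparison is smaller by a further factor of $\sqrt M\log\sqrt M$. Each comparison is informative about at most one boundary, so these costs add up. Appendix D gives the proof, together with a two-tier argument for total variation.

**Theorem 5.** *For all sufficiently large $M$ and all $\epsilon\in(0,1]$, there is a skill vector $\mathbf v$ on which, for every $\delta\le1/8$, every $(\epsilon,\delta)$-correct learner for the KLD problem satisfies*
$$\mathbb E_{\mathbf v}N\ge\left(\frac14-o(1)\right)\frac{M\log^2M}{\epsilon}\left((1-\delta)\log\frac1\delta-\log2\right).$$
*The $o(1)$ term depends only on $M$.*

**Theorem 6.** *For $M\ge2$, $\epsilon\le10^{-4}$ and $\delta\le1/8$, we have $N_{\rm TV}=\Omega(M\log M\log(1/\delta)/\epsilon)$.*

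### 8.2 The Quadratic Term

A ranking contains $\lfloor M/2\rfloor$ independent comparisons, and the errors in their probabilities add up. Appendix E turns this observation into the following bounds.

**Theorem 7.** *Let $M\ge64$ and $\delta\le1/8$, and consider an $(\epsilon,\delta)$-correct learner for the KLD problem.*

*(a) If $\epsilon\le M/50$, then $\mathbb E_{\mathbf v}N\ge M^2/(500\epsilon)$ for some $\mathbf v\in[1/2,3/2]^M$.*

*(b) If $U$ is a nonempty open set of skill vectors and $\epsilon$ is sufficiently small depending on $U$, then $\mathbb E_{\mathbf v}N\ge M^2/(6500\epsilon)$ for some $\mathbf v\in U$.*

*(c) If $\epsilon\le M/50$ and the learner selects a fixed number $n$ of pairs before seeing any outcome, then $n\ge(M-1)M^2/(500\epsilon)$.*

*Moreover, $N_{\rm TV}=\Omega(M^2/\epsilon)$ for $\epsilon\le10^{-4}$.*

*Proof of Theorem 1.* Theorem 3 with $\xi=1/10$ gives the upper bounds. By Pinsker's inequality, $N_{\rm TV}\le\min\{N_{\rm KL},N_{\rm rev}\}$. The lower bounds thus follow from Theorems 5–7 for large $M$, and from Theorem 6 alone for bounded $M$. In the limiting regime, the $O_\xi$ term of Theorem 3 is negligible for every fixed $\xi$. Letting $\xi\to0$ matches Theorem 5. ∎

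## 9 Conclusion and Future Work

For small $\epsilon$ and $\delta$, we have determined the minimax sample complexity of the distribution estimation problem posed in [10]. At fixed confidence, an adaptive learner pays only a constant factor for an unbounded range of skills, whereas a non-adaptive learner pays at least a factor of order $M$. At very high confidence, the adaptive learner pays a factor of order $\log^2M$.

We have not determined the leading constant of the quadratic term. A characterization of the coefficient of $\log(1/\delta)$ for each individual skill vector also remains open.

## A Elementary Inequalities

The representation $D(x,x')=\int_{x'}^x\frac{x-u}u\,du$ and the inequality $\log z\le z-1$ give
$$\frac{(x-x')^2}{2\max\{x,x'\}}\le D(x,x')\le\frac{(x-x')^2}{2\min\{x,x'\}},\qquad(\sqrt x-\sqrt{x'})^2\le D(x,x')\le\frac{(x-x')^2}{x'}.\tag{4}$$
For a nonnegative vector $r$ and a positive vector $r'$ with sums $R,R'>0$, expanding the definitions gives
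$$\sum_jD(r_j,r'_j)=R\cdot\mathrm{KL}(r/R,\,r'/R')+D(R,R').\tag{5}$$
We also use the standard bounds
$$D(p,q)\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)},\qquad \mathrm{kl}(p,q)\ge p\log\frac1q-\log2.\tag{6}$$

**Lemma 8.** *(i) For $x,x'>0$ and $y,y'\in[1/2,2]$,*
$$D(xy,x'y')\le6D(x,x')+3xy(y-y')^2.$$
*(ii) For $x_1,\dots,x_n,x'_1,\dots,x'_n\in(0,\rho]$,*
$$D\Big(\prod_sx_s,\prod_sx'_s\Big)\le n\rho^{n-1}\sum_sD(x_s,x'_s).$$

*Proof.* Write $D_x=D(x,x')$ and $D_y=D(y,y')$. Direct expansion shows that
$$D(xy,x'y')=yD_x+xD_y+(x-x')(y-y').$$

(i) Let $\Delta=|y-y'|\le3/2$. By (4), we have $D_y\le\Delta^2$ and $(x-x')^2\le2(x+|x-x'|)D_x$. The latter gives $|x-x'|\le\sqrt{2xD_x}+2D_x$. Hence the cross term is at most $D_x+x\Delta^2/2+3D_x$. The total is at most $6D_x+\frac32x\Delta^2$, and $x\le2xy$.

(ii) For arguments in $(0,1]$, the cross term is at most $2\sqrt{D_xD_y}$ by (4). Thus $\sqrt{D(xy,x'y')}\le\sqrt{D_x}+\sqrt{D_y}$. Induction and Cauchy-Schwarz prove the claim for $\rho=1$. The general case follows by scaling, since $D(cx,cx')=cD(x,x')$. ∎

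## B Proof of Proposition 2

Draw a ranking from $\mathbb P_{\mathbf v}$. Let $o_t$ be its $t$-th item and let $S_t=\{o_t,\dots,o_M\}$. For a nonempty set $S$, let $\pi_S$ and $\pi'_S$ be the distributions on $S$ proportional to $\mathbf v$ and $\mathbf v'$. By the chain rule,
$$\mathrm{KL}(\mathbb P_{\mathbf v},\mathbb P_{\mathbf v'})=\mathbb E\sum_{t=1}^M\mathrm{KL}(\pi_{S_t},\pi'_{S_t}).$$

Put $\Lambda_{kl}=\lambda_k\cdots\lambda_{l-1}$, with $\Lambda_{kk}=1$, and define $\Lambda'_{kl}$ and $\Lambda''_{kl}$ likewise. Fix $S$ and let $k=k(S)$ be the index of the first group that meets $S$. For $j\in S$ in group $l=l(j)$, set
$$r_j=\Lambda_{kl}y_j,\qquad r'_j=\Lambda'_{kl}y'_j,\qquad r''_j=\Lambda''_{kl}y'_j.$$
Let $R(S)=\sum_{j\in S}r_j$. The vectors $r$ and $r'$ are proportional to $\pi_S$ and $\pi'_S$. Since $r'_j\le r''_j$, we have
$$D(r_j,r'_j)\le D(r_j,r''_j)+r_j\log(r''_j/r'_j).$$
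Combining this with (5) and Lemma 8(i) gives
$$\mathrm{KL}(\pi_S,\pi'_S)\le3\sum_{j\in S}\pi_S(j)(y_j-y'_j)^2+\frac6{R(S)}\sum_{l>k}m_lD(\Lambda_{kl},\Lambda''_{kl})+\sum_{j\in S}\pi_S(j)\sum_{s=k}^{l(j)-1}\log\frac{\lambda''_s}{\lambda'_s}.$$

Now put $S=S_t$, sum over $t$ and take expectations. Every item is chosen exactly once, so the first term contributes $3\sum_j(y_j-y'_j)^2$. The expected number of $t$ with $k(S_t)\le s<l(o_t)$ is $\nu_s$, so the third term contributes $\sum_s\nu_s\log(\lambda''_s/\lambda'_s)$.

For the second term, note that $k(S)=k$ implies $\pi_S(G_k\cap S)\ge|G_k\cap S|/(2R(S))$. Therefore
$$\mathbb E\sum_{t:\,k(S_t)=k}\frac1{R(S_t)}\le2\,\mathbb E\sum_{t:\,o_t\in G_k}\frac1{|G_k\cap S_t|}=2H_{m_k}.$$
The second term thus contributes at most $12\sum_{k<l}H_{m_k}m_lD(\Lambda_{kl},\Lambda''_{kl})$. By Lemma 8(ii) and (2), this is at most $12\sum_sw_sD(\lambda_s,\lambda''_s)$. ∎

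## C Proof of Theorem 3

### C.1 The Number of Comparisons

**Lemma 9.** *For every outcome of the first stage,*
$$\sum_e\left(\sqrt{w_e}+\sqrt{a_eb_e}\right)=O_\xi(M),\qquad\sum_ew_e=O_\xi(M\log M),$$
$$\sum_{s\text{ wide}}e^{-\ell_s}\le1,\qquad\sum_{s\text{ wide}}a_sb_s\ell_s\le\frac{M\log^2(4M)}{4(1-\xi)^2}.$$

*Proof.* For $k\le s<l$, we have $l-k\le(s-k+1)(l-s)$. Hence $w_s\le w_s^-w_s^+$, where
$$w_s^-=\sum_{k\le s}(s-k+1)\rho^{s-k}H_{m_k},\qquad w_s^+=\sum_{l>s}(l-s)\rho^{l-s-1}m_l.$$
Since $H_m\le m$, both $\sum_sw_s^-$ and $\sum_sw_s^+$ are at most $M/(1-\rho)^2$. Also $w_s^-\le H_M/(1-\rho)^2$. Similarly, $\sum_sa_s$ and $\sum_sb_s$ are at most $M/(1-\xi)$. The first two claims follow, using Cauchy-Schwarz for the square roots.

Consider the wide link $s$ after block $B_g$. The weights $(1-\xi)\xi^{g-h}$ for $h\le g$ sum to $1-\xi^g$. Jensen's inequality and $e^{H_m}\le em$ give
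$$e^{(1-\xi)a_s}\le\xi^g+\sum_{h\le g}(1-\xi)\xi^{g-h}\,e|B_h|.$$
The sum over $g$ is at most $1+eM\le4M$. This proves the third claim, and in particular $\ell_s\ge0$.

Finally, $(1-\xi)a_s\ell_s\le\frac14\log^2(4M)$ by the inequality of arithmetic and geometric means. Together with $\sum_sb_s\le M/(1-\xi)$, this proves the last claim. ∎

The first stage makes at most $M\lceil\log_2M\rceil+M\le M^2$ tests and $O_\xi(M\log M\log(M/\delta))$ comparisons. For the second stage, we sum (3) using Lemma 9. The stated bounds on $N$ follow because
$$M\log^2(4M)\,L=M\log^2M\log(1/\delta)+O\big(M^2+M\log M\log(1/\delta)\big).$$

### C.2 Concentration

With probability at least $1-\delta/2$, all tests report true statements. From now on, condition on such a first stage.

When a binary search inserts a new leader, that leader has been tested against each of its neighbors in the list. Hence all $\lambda_s\le\rho$. It follows that $x_e\in I_e$ for every edge, and that $\mathbf v$ is compatible with the grouping.

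Let $q_e=x_e/(1+x_e)$ and $Y_e=n_e\,\mathrm{kl}(X_e/n_e,q_e)$. The $Y_e$ are independent, and the Chernoff bound gives $\Pr(Y_e>u)\le2e^{-u}$.

**Lemma 10.** *Let $Z_e$ be a function of $Y_e$ with $0\le Z_e\le\min\{\tau Y_e,\ \beta_eY_e(1+Y_e)\}$, where $\tau>0$ and $\beta_e\ge0$. With probability at least $1-e^{-L}$,*
$$\sum_eZ_e\le O_\xi\Big(\sum_e\beta_e\Big)+\frac{\tau L}{1-\xi}.$$

*Proof.* Put $z=(1-\xi)/\tau$. By $e^u\le1+ue^u$ and the tail bound on $Y_e$,
$$\mathbb Ee^{zZ_e}\le1+z\beta_e\,\mathbb E\big[Y_e(1+Y_e)e^{(1-\xi)Y_e}\big]\le\exp(O_\xi(z\beta_e)).$$
Multiply over $e$ and apply Markov's inequality. ∎

By (3) and Lemma 9, we have $\sum_ew_e/n_e=O_\xi(\epsilon/C)$ and $w_e/n_e\le\epsilon/(CL)$. Apply Lemma 10 to $Z_e=w_eY_e/n_e$, and use $\sum_se^{-\ell_s}\le1$ for the terms $\alpha_e$. With probability at least $1-e^{-L}$, this gives
$$\sum_e\frac{w_e}{n_e}(Y_e+\alpha_e)=O_\xi(\epsilon/C).\tag{7}$$

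Next, we claim that
$$D(\tilde x_e,x_e)\le9Y_e/n_e,\qquad(\tilde x_e-x_e)^2\le36Y_e/n_e.\tag{8}$$
Drop the index and put $\tilde q=\tilde x/(1+\tilde x)$. Applying (5) to the vectors $(\tilde x,1)$ and $(x,1)$ gives
$$D(\tilde x,x)=(1+\tilde x)\,\mathrm{kl}(\tilde q,q)+D(1+\tilde x,1+x).$$
Since $x,\tilde x\le2$, the integral representation of $D$ bounds the last term by $\frac23D(\tilde x,x)$. Hence $D(\tilde x,x)\le9\,\mathrm{kl}(\tilde q,q)$. Clipping places $\tilde q$ between $q$ and $X/n$, which proves the first inequality in (8). The second follows from (4).

### C.3 Reverse Divergence and Total Variation

Apply Proposition 2 with the ratios $\tilde x_e$ in the first argument, the true ratios in the second, and $\lambda''=\lambda'$. Zero ratios are covered by continuity, since $\mathbb P_{\mathbf v}$ has full support. By (8),
$$\mathrm{KL}(\mathbb Q,\mathbb P_{\mathbf v})\le108\sum_ew_eY_e/n_e.$$
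For large $C$, this is at most $\epsilon$ by (7), whose proof did not use the last summand of (3). Pinsker's inequality gives the claim for total variation.

### C.4 The KLD Problem

Let $A=2/\xi^2$. For links, write $\tilde\lambda_s$ and $\hat\lambda_s$ in place of $\tilde x_s$ and $\hat x_s$. Apply Proposition 2 to $\mathbf v$ and the output, with
$$\lambda''_s=\max\{\hat\lambda_s,\ \lambda_s/A\}.$$

*The first two sums.* The number $\lambda''_s$ lies between $\hat\lambda_s$ and $\lambda_s$, and $\lambda_s/\lambda''_s\le A$. Also $\tilde\lambda_s\le\hat\lambda_s\le\tilde\lambda_s+\alpha_s/n_s$. By (4) and (8),
$$D(\lambda_s,\lambda''_s)\le(1+\sqrt A)^2\Big(\sqrt{\lambda_s}-\sqrt{\hat\lambda_s}\Big)^2\le(1+\sqrt A)^2\,\frac{18Y_s+2\alpha_s}{n_s}.$$
On the edges within groups, $\hat x_e=\tilde x_e$. So by (7) and (8), the first two sums in Proposition 2 are $O_\xi(\epsilon/C)$.

*A bound on $\nu_s$.* Let $s$ be the wide link after block $B_g$. In the exponential representation, let $T^*$ be the largest time in $B_1\cup\dots\cup B_g$. For $h\le g$, every skill in $B_h$ is at least $\xi^{h-g}v_{c_s}/(1+2\xi)$. The maximum of $m$ independent unit exponentials has mean $H_m$, so $\mathbb ET^*\le(1+2\xi)a_s/v_{c_s}$.

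The skills in the later blocks sum to at most $(1+2\xi)b_sv_{c_{s+1}}$. Each item $j$ of these blocks has $\Pr(T_j<T^*)\le v_j\mathbb ET^*$. Hence
$$\nu_s\le(1+2\xi)^2a_sb_s\lambda_s\le(1-\xi)^{-4}a_sb_s\lambda_s.\tag{9}$$

*The third sum.* By Lemma 9 and a union bound, with probability at least $1-2e^{-L}$ every wide link has $Y_s\le L+\ell_s$. On this event $Y_s/\alpha_s\le e^{\ell_s}$, because $e^{\ell_s}\alpha_s=e^{\ell_s}+L$.

Link $s$ contributes to the third sum only if $\hat\lambda_s<\lambda_s/A$. Such a link is wide, since narrow links have $\hat\lambda_s\ge\xi/2>1/A$. Also $\hat\lambda_s<\xi$, so neither line 5 nor line 6 clipped its estimate. Thus
$$\hat\lambda_s\ge\alpha_s/n_s,\qquad X_s/n_s\le\tilde\lambda_s<\lambda_s/A\le\xi^2q_s.$$
By (4) and (6), we get $Y_s\ge(1-\xi)^2n_sq_s$. Since $\lambda_s\le(1+\xi)q_s$ and $A\ge(1-\xi)^{-3}$, it follows that
$$\lambda_s\le\frac{Y_s}{(1-\xi)^3n_s},\qquad\frac{\lambda''_s}{\hat\lambda_s}\le\frac{n_s\lambda_s}{A\alpha_s}\le\frac{Y_s}{\alpha_s}\le\min\{Y_s,e^{\ell_s}\}.$$
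Together with (9), this bounds the third sum by $(1-\xi)^{-7}\sum_{s\text{ wide}}Z_s$, where
$$Z_s=\frac{a_sb_s}{n_s}\,Y_s\min\{\log^+Y_s,\ \ell_s\}.$$
By (3), Lemma 10 applies with $\beta_s=a_sb_s/n_s$ and $\tau=(1-\xi)^9\epsilon/L$. Moreover $\sum_s\beta_s=O_\xi(\epsilon/C)$ by Lemma 9. Outside a further event of probability $e^{-L}$, the third sum is therefore at most $(1-\xi)\epsilon+O_\xi(\epsilon/C)$.

Choose $C$ so that the $O_\xi(\epsilon/C)$ terms total at most $\xi\epsilon$. The loss is then at most $\epsilon$, except with probability at most $\delta/2+4e^{-L}=\delta$. ∎

## D Proofs of Theorems 5 and 6

Let $N_{i,j}$ be the number of comparisons of $i$ and $j$. We use the change-of-measure inequality of [6, Lemma 1], with pairs as arms. If the learner stops almost surely under $\mathbf v$ and $\mathbf v'$, then every event $F$ determined by its output satisfies
$$\sum_{i<j}\mathbb E_{\mathbf v}[N_{i,j}]\,\mathrm{kl}(p_{i,j},p'_{i,j})\ge\mathrm{kl}\big(\Pr\nolimits_{\mathbf v}(F),\Pr\nolimits_{\mathbf v'}(F)\big).\tag{10}$$
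For a set $E$ of rankings and any real $t$, the variational inequality $\mathrm{KL}(\mathbb P,\mathbb Q)\ge\mathbb E_{\mathbb P}\phi-\log\mathbb E_{\mathbb Q}e^\phi$ with $\phi=t\mathbf 1_E$ gives
$$\mathrm{KL}(\mathbb P,\mathbb Q)\ge t\,\mathbb P(E)-(e^t-1)\,\mathbb Q(E).\tag{11}$$

### D.1 Proof of Theorem 5

Put $m=\lfloor\sqrt M\rfloor$ and $K=m-1$. Partition the items into tiers $U_0,\dots,U_K$ of size $m$, and add the remaining items to $U_K$. Set
$$\zeta=(\log M)^{-1/2},\qquad t=\log\frac{\zeta^2K}3,\qquad x=\frac{(1+2\zeta)\epsilon}t,\qquad\lambda=\frac x{mH_m}.$$
Then $t\sim\frac12\log M$, and $x=o(\zeta)$ uniformly in $\epsilon\le1$. For large $M$, we thus have $0<\lambda\le1$ and $tx/(1+x)>(1+\zeta)\epsilon$.

For a small $\eta\in(0,\lambda)$, let $\mathbf v$ give skill $\eta^k$ to tier $U_k$. For $1\le k\le K$, obtain $\mathbf v^k$ by multiplying the skills in $U_k,\dots,U_K$ by $\lambda/\eta$. This changes the ratio at boundary $k$ from $\eta$ to $\lambda$ and leaves the other boundaries unchanged.

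A ranking *violates* boundary $k$ if an item of $U_k\cup\dots\cup U_K$ precedes an item of $U_0\cup\dots\cup U_{k-1}$. Let $E_k$ be the set of rankings that violate boundary $k$ and no other. These sets are disjoint.

We can choose $\eta$, depending only on $M$ and $\epsilon$, so that the following three properties hold.

1. $\mathbb P_{\mathbf v}(\bigcup_kE_k)\le\epsilon/2$. Under $\mathbf v$, every violation has vanishing probability as $\eta\to0$.

2. $t\,\mathbb P_{\mathbf v^k}(E_k)>(1+\zeta)\epsilon$ for all $k$. Under $\mathbf v^k$, boundary $k$ is violated with probability at least $x/(1+x)$ by (1). The other boundaries are violated with vanishing probability.

3. $\sum_k\mathrm{kl}(p_{i,j},p^k_{i,j})\le\lambda$ for all pairs $i,j$. Within a tier, the sum is zero. For adjacent tiers, it has one nonzero term, which tends to $\log(1+\lambda)<\lambda$. For other pairs, the upset probabilities satisfy $p\le p^k\to0$, so $\mathrm{kl}(p,p^k)\le-\log(1-p^k)\to0$.

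Let $F_k$ be the event that the output has $\mathbb Q(E_k)\le3\epsilon/(\zeta K)$. On $F_k$, property 2 and (11) give
$$\mathrm{KL}(\mathbb P_{\mathbf v^k},\mathbb Q)>(1+\zeta)\epsilon-\zeta\epsilon=\epsilon.$$
Hence $\Pr_{\mathbf v^k}(F_k)\le\delta$.

On the other hand, suppose that $\mathrm{KL}(\mathbb P_{\mathbf v},\mathbb Q)\le\epsilon$. Then property 1 and (11), with $-\log2$ in place of $t$, give $\sum_k\mathbb Q(E_k)\le3\epsilon$. So at least $(1-\zeta)K$ of the events $F_k$ occur. Therefore
$$\sum_k\Pr\nolimits_{\mathbf v}(F_k)\ge(1-\delta)(1-\zeta)K.$$

Apply (10) to $\mathbf v$, $\mathbf v^k$ and $F_k$, and sum over $k$. By property 3 and (6),
$$\lambda\,\mathbb E_{\mathbf v}N\ge K\left((1-\zeta)(1-\delta)\log\frac1\delta-\log2\right)\ge(1-2\zeta)K\left((1-\delta)\log\frac1\delta-\log2\right).$$
The last step uses $(1-\delta)\log(1/\delta)\ge2\log2$. Finally,
$$\frac K\lambda=\frac{KmH_m\,t}{(1+2\zeta)\epsilon}=\left(\frac14-o(1)\right)\frac{M\log^2M}\epsilon.\qquad∎$$

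### D.2 Proof of Theorem 6

Let $a=\lfloor M/2\rfloor$ items have skill $1$. Give the other $b=\lceil M/2\rceil$ items a common skill, equal to either $\lambda=1/(bH_a)$ or $\lambda'=(1+45\sqrt\epsilon)\lambda\le2\lambda$.

Write $f=f_{a,b}$. For $z\in[\lambda,2\lambda]$, we have $bz\le2$, and $f(z)\ge e^{-2}$ by (1). Also
$$-\frac{f'(z)}{f(z)}=\sum_{u=1}^a\frac b{u+bz}\ge\frac{bH_a}3=\frac1{3\lambda}.$$
So the two ranking distributions are at total variation distance at least $f(\lambda)-f(\lambda')\ge15e^{-2}\sqrt\epsilon>2\sqrt\epsilon$. No output is accurate for both.

Apply (10) to the event that the output is accurate for the first distribution. By (6), the right side is at least $(1-\delta)\log(1/\delta)-\log2\ge\frac12\log(1/\delta)$. Again by (6), each comparison has divergence at most $(\lambda-\lambda')^2/\lambda'\le2025\,\epsilon\lambda$. Hence
$$\mathbb EN\ge\frac{bH_a\log(1/\delta)}{4050\,\epsilon},$$
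and $bH_a=\Omega(M\log M)$. ∎

## E Proof of Theorem 7

Let $d=\lfloor M/2\rfloor\ge32$. Consider a base vector $\mathbf v$ and a family $\mathbf v^\sigma$ indexed by $\sigma\in\{-1,1\}^d$. For an output $\mathbb Q$, let $\mathcal A_{\mathbb Q}$ be the set of $\sigma$ for which $\mathbb Q$ has loss at most $\epsilon$ under $\mathbf v^\sigma$. We will choose families with
$$|\mathcal A_{\mathbb Q}|\le2^de^{-d/12}\quad\text{for every }\mathbb Q.\tag{12}$$
Apply (10) to $\mathbf v^\sigma$, $\mathbf v$ and the event $\{\sigma\in\mathcal A_{\mathbb Q}\}$, and average over $\sigma$. Joint convexity of $\mathrm{kl}$, together with (6) and (12), gives
$$2^{-d}\sum_\sigma\sum_{i<j}\mathbb E_{\mathbf v^\sigma}[N_{i,j}]\,\mathrm{kl}(p^\sigma_{i,j},p_{i,j})\ge\frac78\cdot\frac d{12}-\log2\ge\frac d{20}.\tag{13}$$

The next lemma verifies (12) by a standard strong data processing argument.

**Lemma 11.** *Write $p_s=p_{2s,2s-1}$, $\kappa_s=\sqrt{p_s(1-p_s)}$ and $\gamma=\sqrt{6\epsilon/d}$. Suppose that, for all $s\le d$,*
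$$p_s\le1/2,\qquad\gamma\kappa_s\le p_s/2,\qquad p^\sigma_{2s,2s-1}=p_s+\sigma_s\gamma\kappa_s.$$
*Then (12) holds for the KLD problem.*

*Proof.* Let $W_s$ indicate that item $2s$ precedes item $2s-1$. Denote the law of $W=(W_1,\dots,W_d)$ by $\mu_\sigma$ under $\mathbb P_{\mathbf v^\sigma}$, and by $\mu$ under $\mathbb P_{\mathbf v}$. These are product measures. We have $z(1-z)\le\frac32\kappa_s^2$ on $[p_s/2,3p_s/2]$, so Taylor's theorem gives $\mathrm{KL}(\mu_\sigma,\mu)\ge d\gamma^2/3$.

Assume that $\mathcal A=\mathcal A_{\mathbb Q}$ is nonempty. Draw $\sigma$ uniformly from $\mathcal A$ and then $W$ from $\mu_\sigma$, and let $\bar\mu$ be the resulting law of $W$. The mixture $\bar\mu$ minimizes $\mathbb E\,\mathrm{KL}(\mu_\sigma,\cdot)$. By data processing,
$$\frac{d\gamma^2}6=\epsilon\ge\mathbb E\,\mathrm{KL}(\mu_\sigma,\bar\mu)=\mathbb E\,\mathrm{KL}(\mu_\sigma,\mu)-\mathrm{KL}(\bar\mu,\mu).$$
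Hence $\mathrm{KL}(\bar\mu,\mu)\ge d\gamma^2/6$. On the other hand,
$$\mathrm{KL}(\bar\mu,\mu)\le\gamma^2\sum_s\mathbb E\big[\mathbb E[\sigma_s\mid W_{<s}]^2\big]\le\gamma^2\sum_s\mathbb E\big[\mathbb E[\sigma_s\mid\sigma_{<s}]^2\big]\le2\gamma^2\log\frac{2^d}{|\mathcal A|}.$$
The first step uses the chain rule and (6). The second is Jensen's inequality, since $W_{<s}$ and $\sigma_s$ are independent given $\sigma_{<s}$. The third uses Pinsker's inequality and the chain rule for the divergence of $\sigma$ from the uniform distribution. Comparing the two bounds proves (12). ∎

**Part (a).** Take $\mathbf v=(1,\dots,1)$, and set $v^\sigma_{2s}=1+\gamma\sigma_s$ and $v^\sigma_{2s-1}=1-\gamma\sigma_s$. An unpaired item keeps skill $1$. Since $\epsilon\le M/50\le d/24$, we have $\gamma\le1/2$, and Lemma 11 applies. Every comparison has $\mathrm{kl}(p^\sigma_{i,j},1/2)\le\gamma^2$ by (6). So (13) yields a $\sigma$ with
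$$\mathbb E_{\mathbf v^\sigma}N\ge\frac d{20\gamma^2}=\frac{d^2}{120\epsilon}\ge\frac{M^2}{500\epsilon}.$$

**Part (b).** Fix $\mathbf v\in U$ and relabel the items so that $v_1\ge\dots\ge v_M$. Let $h_s$ be the change in log-odds from $p_s$ to $p_s+\sigma_s\gamma\kappa_s$. Then $|h_s|=(1+o(1))\gamma/\kappa_s$ as $\epsilon\to0$.

Call pair $s$ *steep* if $v_{2s}/v_{2s-1}\le1/4$. For each steep pair, multiply all skills $v_j$ with $j\ge2s$ by $e^{h_s}$. For each other pair, multiply only $v_{2s}$ by $e^{h_s}$. The operation for one pair leaves the ratios within the other pairs unchanged. For small $\epsilon$, the resulting vectors $\mathbf v^\sigma$ therefore lie in $U$ and satisfy Lemma 11.

For $i<j$, let $\kappa_{i,j}=\sqrt{p_{i,j}p_{j,i}}$, so that $v_j/(4v_i)\le\kappa_{i,j}^2\le v_j/v_i$. Two kinds of operations affect the ratio $v_j/v_i$.

- At most two non-steep pairs affect it, and each has $\kappa_{i,j}/\kappa_s\le5/4$.
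- The steep pairs with $i<2s\le j$ affect it. If there are $u$ of them, each has $\kappa_{i,j}/\kappa_s\le2\cdot2^{-(u-1)}$, so these ratios sum to at most $2$.

The total change $h$ in the log-odds of $i$ and $j$ thus satisfies $\kappa_{i,j}|h|\le5\gamma$ for small $\epsilon$. Consequently,
$$\mathrm{kl}(p^\sigma_{i,j},p_{i,j})=\tfrac12\kappa_{i,j}^2h^2+o(\gamma^2)\le13\gamma^2.$$
The claim now follows from (13), as in part (a).

**Part (c).** Under a random labeling, a given comparison is one of the $d$ designated pairs with probability at most $1/(M-1)$. Fix a labeling for which the expected number of such comparisons is at most $n/(M-1)$. This number does not depend on the skills, because the learner is non-adaptive.

In the base vector and the family of part (a), multiply both skills of pair $s$ by $\eta^s$. Lemma 11 still applies. As $\eta\to0$, the divergence of every non-designated comparison tends to zero. Thus (13) gives $n\gamma^2/(M-1)\ge d/20$, and the claim follows as in part (a).

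**Total variation.** Use the family of part (a), now with $\gamma=17\sqrt{\epsilon/d}$, so that $\gamma\sqrt d\le1/2$. Suppose that $\sigma$ and $\sigma'$ differ in $h\ge d/4$ coordinates. Put $\theta=h^{-1/2}$ and
$$\phi=\sin\Big(\theta\sum_{s:\,\sigma_s\ne\sigma'_s}\sigma_s(2W_s-1)\Big).$$
By independence,
$$\mathbb E_\sigma\phi=-\mathbb E_{\sigma'}\phi=\operatorname{Im}\,(\cos\theta+\mathrm i\gamma\sin\theta)^h.$$
This complex power has modulus at least $(1-\frac1{2h})^h\ge\frac12$. Its argument $h\arctan(\gamma\tan\theta)$ lies in $[\frac\pi4\gamma\sqrt h,\ 2\gamma\sqrt h]\subset[0,1]$. Since $|\phi|\le1$ and $\sin z\ge2z/\pi$ on $[0,1]$,
$$\mathrm{TV}(\mathbb P_{\mathbf v^\sigma},\mathbb P_{\mathbf v^{\sigma'}})\ge\mathbb E_\sigma\phi\ge\frac{\gamma\sqrt h}4\ge\frac{17}8\sqrt\epsilon>2\sqrt\epsilon.$$
Every set $\mathcal A_{\mathbb Q}$ therefore lies in a Hamming ball of radius $d/4$. By Hoeffding's inequality, such a ball has at most $2^de^{-d/8}$ elements, so (12) holds. Then (13) gives $N_{\rm TV}\ge d/(20\gamma^2)=\Omega(M^2/\epsilon)$. ∎
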